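# WORST-CASE CONVERGENCE OF SSM WITH MEMORY FOR MINIMIZING A QUADRATIC OVER A SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Park proved that the sequential subspace method (SSM) finds the global minimum of a quadratic over a sphere if its subspaces contain the iterate, the gradient, and a lowest eigenvector of the Hessian. The usual way to speed up such a method is to add previous iterates. Without the constraint, this yields conjugate gradients and lowers the dependence on the condition number from $\kappa$ to $\sqrt\kappa$. We prove that on the sphere it fails in the worst case. For each fixed $m\ge1$, there are nondegenerate diagonal problems of dimension $m+5$, with $\kappa$ arbitrarily large, on which SSM with $m$ previous iterates and the standard starting guess needs order $\kappa$ steps to reach a relative error of order $\kappa^{-5}$. For $m=1$, every step after the third multiplies the error by at least $1-C/\kappa$. The same construction shows that single-vector LOBPCG, with a fixed preconditioner and a starting Rayleigh quotient below the second eigenvalue, need not attain the conjugate gradient rate, even asymptotically. In contrast, one additional vector built from a weighted sum of gradients gives SSM the $\sqrt\kappa$ rate from every starting guess.

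## 1. Introduction

Given a symmetric $n$ by $n$ matrix $A$ and $b\in\mathbb R^n$, we study the problem

$$\text{minimize } f(x)=\tfrac12x^TAx-b^Tx\quad\text{subject to }\|x\|=1, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. In the sequential subspace method (SSM) of Hager [6], the iterate $x_{k+1}$ is a solution of

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal S_k,\quad\|x\|=1, \tag{2}$$

for a low dimensional subspace $\mathcal S_k$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$. Hager and Park [7] proved global convergence when $\mathcal S_k$ contains

(i) a unit eigenvector $\phi_1$ for $\lambda_1$,

(ii) the iterate $x_k$,

(iii) the gradient $Ax_k-b$.

Let $\nu\ge-\lambda_1$ be the multiplier at a solution of (1). For nondegenerate problems, those with $\lambda_1+\nu>0$, they also proved that convergence is eventually linear. The relevant condition number is
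$$\kappa=(\lambda_n+\nu)/(\lambda_1+\nu).$$
With (i)–(iii) alone, SSM is a form of steepest descent. The Lanczos method of Gould et al. [5], whose subspaces grow, needs only $O(\sqrt\kappa)$ steps per digit, and Carmon and Duchi [2] showed that this order is sharp. We ask which subspaces of fixed dimension achieve the same speed.

The natural candidate retains the last $m$ iterates:

$$\mathcal S_k=\operatorname{span}\{\phi_1,\;Ax_k-b,\;x_k,\;x_{k-1},\dots,x_{k-m}\}, \tag{3}$$

where negative indices are omitted. We call this method SSM($m$). For an unconstrained convex quadratic, one previous iterate turns steepest descent into the conjugate gradient method (CG) [8]. For eigenvalue problems, the same device gives Knyazev's LOBPCG [10]. Its observed rate is that of CG, and a bound of this type has been conjectured (see [10, 17]). The proved estimates, such as those in [15], have the order of steepest descent.

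In this paper we show that no fixed $m$ improves the worst-case order $\kappa$ (Theorem 1). For $m=1$ the slow convergence can last forever (Theorem 2), and the same is true of preconditioned single-vector LOBPCG (Theorem 3). The obstacle is the choice of vectors: a different fourth vector gives $O(\sqrt\kappa)$ steps per digit, as well as an $O(1/k^2)$ bound that covers degenerate problems (Theorem 4). As in [7], arithmetic is exact and $\phi_1$ is given.

Other causes of slow convergence in CG are known. Crowder and Wolfe [3] and Powell [16] showed that a wrong initial direction can reduce CG to linear convergence. Knyazev and Lashuk [11] reduce it to steepest descent by changing the preconditioner at each step. For nonlinear CG on general strongly convex functions, see [4]. In our examples the data are fixed and the memory starts empty, and the constraint itself produces the wrong direction.

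Accelerated methods with bounded storage have been obtained from convex reformulations of (1) [9, 19, 20]. Theorem 4 obtains acceleration within SSM, allows arbitrary further vectors in $\mathcal S_k$, and needs no estimate of $\lambda_2$, $\lambda_n$, or $\nu$. Its weights are those of Nesterov et al. [14], in the line of the subspace methods of Nemirovski and of [12]. Restarting when a gradient measure has been halved is also a known device (see [13]).

## 2. Linear convergence

A unit vector $x^*$ solves (1) if and only if $(A+\nu I)x^*=b$ for some $\nu$ with $A+\nu I$ positive semidefinite [18]. Fix a solution, and define
$$E_k=f(x_k)-f(x^*),\qquad \mu_k=x_k^T(b-Ax_k),\qquad p_k=(A+\mu_kI)x_k-b .$$
Thus $p_k^Tx_k=0$. Let
$$\Lambda=\lambda_n+\nu,\qquad\gamma=\lambda_2+\nu,\qquad\kappa_2=\Lambda/\gamma\le\kappa,\qquad P=I-\phi_1\phi_1^T .$$
We assume $\Lambda>0$, since otherwise $f$ is constant on the sphere. Note that $\kappa_2$ is finite whenever $\lambda_1$ is simple, even for a degenerate problem.

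**Lemma 1.** *If every $\mathcal S_k$ contains* (i)–(iii), *then for $k\ge1$:*

(a) *$p_k$ is orthogonal to $\mathcal S_{k-1}$;*

(b) *$E_k\le-p_k^Tx^*\le\|p_k\|\,\|P(x_k-x^*)\|$;*

(c) *$E_k-E_{k+1}\ge2\|p_k\|^2/(5\Lambda)$;*

(d) *$\gamma\|P(x_k-x^*)\|^2\le2E_k$.*

*Proof.* The optimality conditions for (2) give (a), and show that $A+\mu_kI$ is positive semidefinite on $\mathcal S_{k-1}$. Since $\phi_1\in\mathcal S_{k-1}$, it is positive semidefinite on $\mathbb R^n$. For each unit vector $x$,

$$f(x)=f(x_k)+p_k^T(x-x_k)+\tfrac12(x-x_k)^T(A+\mu_kI)(x-x_k). \tag{4}$$

Taking $x=x^*$ gives (b), because $p_k$ is orthogonal to $x_k$ and $\phi_1$. The same expansion around $x^*$ gives $2E_k=(x_k-x^*)^T(A+\nu I)(x_k-x^*)$, and (d) follows.

For (c), completing the square yields
$$\mu_{k+1}-\nu=x_{k+1}^T(A+\nu I)(x^*-x_{k+1})\le\tfrac14x^{*T}(A+\nu I)x^*\le\Lambda/4 .$$
The point $x_{k+1}$ minimizes $f(x)+\frac12\mu_{k+1}(\|x\|^2-1)$ over all of $\mathcal S_k$. On the line $x_k-tp_k$, this function has initial slope $-\|p_k\|^2$ and second derivative at most $\frac54\Lambda\|p_k\|^2$. Take $t=4/(5\Lambda)$. □

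By (b) and (d), $\|p_k\|^2\ge\gamma E_k/2$. Hence

$$E_{k+1}\le\Big(1-\frac1{5\kappa_2}\Big)E_k\qquad(k\ge1). \tag{5}$$

In particular, SSM($m$) needs $O(\kappa)$ steps per digit. We now show that the exponent of $\kappa$ cannot be lowered.

## 3. Slow convergence

Fix $m\ge1$ and let $J=m+2$. For a large parameter $K$, consider

$$A=\operatorname{diag}(0,1,2,\dots,m+3,K-1),\qquad b=(1,\underbrace{K^{-1},\dots,K^{-1}}_{m+2},K^{-5/2},K^{-1/2}), \tag{6}$$

with the starting guess $x_0=b/\|b\|$ used in [7]. In Sections 3 and 4, the positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $m$.

We first eliminate the component along $\phi_1=(1,0,\dots,0)$. Put

$$\epsilon=K^{-1/2},\qquad\eta=\epsilon^3,\qquad\theta=\epsilon^4, \tag{7}$$

$$D=\operatorname{diag}(2,3,\dots,m+4),\quad d=(1,\dots,1,\eta),\quad H=\operatorname{diag}(D,\epsilon^{-2}),\quad g=(d,\epsilon^{-1}).$$

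Then $A=\operatorname{diag}(0,H-I)$ and $b=(1,\sqrt\theta\,g)$. Since $\phi_1\in\mathcal S_k$ and $b^T\phi_1>0$, a solution of (2) has a nonnegative first component. It can therefore be written as $x=(\sqrt{1-\theta\|w\|^2},\sqrt\theta\,w)$. For such a point, $f(x)=-1+\theta F(w)$, where

$$F(w)=Q(w)+\theta\,\Psi(g^Tw,\|w\|^2,\theta),\qquad Q(w)=\tfrac12w^THw-g^Tw, \tag{8}$$

$$\Psi(\beta,\xi,\theta)=\theta^{-2}\big(1-\tfrac12\theta\xi-\sqrt{1-\theta\xi}\,\big)=\xi^2/8+O(\theta). \tag{9}$$

For the application to eigenvalues, we treat at the same time the choice

$$\Psi(\beta,\xi,\theta)=\theta^{-1}\big(\beta-\sqrt{\beta^2+\theta\xi}\,\big)=-\xi/(2\beta)+O(\theta), \tag{10}$$

where the expansion holds for $\beta>0$. With (10), $F$ is even, and we always select minimizers with $g^Tw\ge0$.

Let $w^*$ minimize $F$, let $w_0$ minimize $F$ over $\operatorname{span}\{g\}$, and let $w_{k+1}$ minimize $F$ over

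$$\mathcal W_k=\mathcal V_k+\operatorname{span}\{r_k\},\qquad\mathcal V_k=\operatorname{span}\{w_k,\dots,w_{k-m}\},\qquad r_k=\nabla F(w_k). \tag{11}$$

The vector $r_k-Hw_k$ is a combination of $g$ and $w_k$, so $\mathcal W_0=\operatorname{span}\{g,Hg\}$. With (9), $r_k$ differs from $(H-I)w_k-g$ by a multiple of $w_k$. By induction, the subspace (3) is then $\operatorname{span}\{\phi_1\}\oplus\mathcal W_k$, and $w_k$ represents $x_k$ for $k\ge1$.

Write $\langle u,v\rangle=u^THv$ and $\|v\|_H^2=\langle v,v\rangle$. As $K\to\infty$, the vector $H^{-1/2}g$ stays bounded and $F(w_0)\to-1/2$. We have $F\ge Q$ in case (9), and $F(w)\ge Q(w)-\sqrt\theta\|w\|$ for $g^Tw\ge0$ in case (10). Hence $Q\le-1/2+o(1)$ at $w^*$ and at every iterate. These points therefore lie inside the ellipsoid $\Omega=\{Q\le-1/4\}$, on which $\|w\|_H=O(1)$ and $g^Tw\ge1/4$.

We call $y=H^{1/2}w$ the *scaled coordinates*. On $\Omega$, the function $F$ is analytic in $(y,\epsilon,\eta,\theta)$, including at $\epsilon=\eta=\theta=0$. Consequently,

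$$\text{the second and third derivatives of }F-Q\text{ on }\Omega\text{ are }O(\theta)\text{ in the norm }\|\cdot\|_H. \tag{12}$$

In particular, $F$ is strictly convex on $\Omega$. Define
$$s_k=w_{k+1}-w_k,\qquad e_k=2(F(w_k)-F(w^*)),\qquad\delta_k=e_k-e_{k+1},$$
and write $r_k=(\ell_k,h_k)$, where $h_k$ is the last component. Since $r_{k+1}\perp\mathcal W_k$, (12) gives

$$e_k\asymp\|w_k-w^*\|_H^2\asymp\|\ell_k\|^2+\epsilon^2h_k^2,\qquad\delta_k\asymp\|s_k\|_H^2 . \tag{13}$$

We use the following standard properties of CG started at zero, for a positive diagonal matrix with distinct entries [8]. The number of steps to the solution is the number of nonzero components of the right side. The nonzero iterates are independent, the residuals are orthogonal, and the steps are conjugate. The inner product $\beta$ of the iterate with the right side increases strictly. Finally,

(CG) *two consecutive steps, each divided by its increment of $\beta$, differ by a multiple of the residual at the iterate between them.*

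Let $v_0=0,v_1,\dots,v_J$ be the CG iterates for $Dv=d$ with $\eta=0$, and let $\bar\beta_j=1+d^Tv_j=1+v_j^TDv_j$. The next lemma shows that $w_J$ is very close to $w^*$, and that the two parts of its gradient have comparable size.

**Lemma 2.** *As $K\to\infty$,*

$$H^{1/2}w_j\to\bar y_j:=(D^{1/2}v_j,\,1)\qquad(0\le j\le J). \tag{14}$$

*Moreover, $\|\ell_J\|\asymp\epsilon^3$ and $|h_J|\asymp\epsilon^3$.*

*Proof.* We regard $\epsilon,\eta,\theta$ as independent parameters near the origin and impose (7) at the end.

*Analytic dependence.* Let $\mathcal K_j=\operatorname{span}\{g,Hg,\dots,H^jg\}$. This space is spanned by $\epsilon^2g$ and the vectors $(I-\epsilon^2H)H^ig$ with $i<j$. Their scaled coordinates are
$$(\epsilon^2D^{1/2}d,\;1)\quad\text{and}\quad(D^{i+1/2}(I-\epsilon^2D)d,\;0).$$
These are analytic in the parameters, and they are independent at the origin for $j\le J$. By the implicit function theorem, the minimizer of $F$ over $\mathcal K_j$ is analytic in scaled coordinates. At the origin it equals $\bar y_j$.

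Near the origin, the minimizers over $\mathcal K_0,\dots,\mathcal K_{m+1}$ are independent. The gradient at the $j$th one is nonzero, lies in $\mathcal K_{j+1}$, and is orthogonal to $\mathcal K_j$. By induction, $\mathcal W_j=\mathcal K_{j+1}$ for $j\le m$, and these minimizers are $w_0,\dots,w_{m+1}$.

For $j\le m+1$, the relation $g^Tr_j=0$ gives

$$H^{1/2}r_j=(D^{1/2}\ell_j,\;-d^T\ell_j), \tag{15}$$

which is analytic because $\ell_j$ is. The space $\mathcal W_{m+1}$ is spanned by $w_1,\dots,w_{m+1},r_{m+1}$. In scaled coordinates these vectors remain independent at the origin, where $\ell_{m+1}$ is a nonzero CG residual orthogonal to $v_1,\dots,v_{m+1}$. Hence $H^{1/2}w_J$ and $q:=H^{-1/2}r_J$ are analytic.

When $\theta=0$, the iterates are those of CG for $Hw=g$, by property (CG). If also $\eta=0$, then $g$ has $m+3$ nonzero components, so $w_J=w^*$ and $q=0$. This proves (14).

*Dependence on $\eta$.* Reversing the signs of $\eta$ and of coordinate $m+3$ leaves the iteration unchanged. Thus $q_{m+3}$ is odd in $\eta$, and the other components of $q$ are even.

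For $\theta=0$ and $\epsilon\ne0$, we have $r_J=-R(H)g$, where the CG residual polynomial $R$ depends continuously on $\eta$. At $\eta=0$,
$$R(t)=(1-\epsilon^2t)\prod_{i=2}^{m+3}(1-t/i).$$
Since $R(m+4)$ has a nonzero limit as $\epsilon\to0$, the derivative $a_1=\partial q_{m+3}/\partial\eta$ at the origin is nonzero.

*Dependence on $\theta$.* Take $\eta=0$ and $\epsilon\ne0$, and discard coordinate $m+3$. Then $\mathcal W_{m+1}$ is a hyperplane. A dot denotes $\partial/\partial\theta$ at $\theta=0$, and undotted vectors in the following formulas are evaluated at $\theta=0$.

The vector $Hr_0$ is normal to $\mathcal W_{m+1}$. Indeed, $r_0^THw_j=r_0^T(r_j+g)=0$ for $j\ge1$. Also $Hr_0\in\mathcal K_2\subset\mathcal K_{m+1}$, a space to which the gradient at $w_{m+1}$ is orthogonal for every $\theta$.

Since $r_J$ vanishes at $\theta=0$ and is always orthogonal to $\mathcal W_{m+1}$, there is a scalar $\chi$ such that

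$$\dot r_J=H(\dot w_J-\dot w^*)=\chi Hr_0 . \tag{16}$$

Let $\beta_j=g^Tw_j$, so that $r_0^Tw_j=\beta_0-\beta_j$. For $1\le j\le m+1$, the gradient at $w_j$ stays orthogonal to the fixed vector $r_0\in\mathcal K_j$ as $\theta$ varies. Differentiating this relation and using $r_0^Tg=0$, we obtain
$$\langle r_0,\dot w_j\rangle=X_j,\qquad X_j:=2\,\frac{\partial\Psi}{\partial\xi}(\beta_j,\|w_j\|^2,0)\,(\beta_j-\beta_0).$$
The same calculation at $w^*$ gives $\langle r_0,\dot w^*\rangle=X_J$.

Expand $w_J$ in the basis $w_1,\dots,w_{m+1},r_{m+1}$. By (CG), at $\theta=0$ it equals $(1+\tau)w_{m+1}-\tau w_m$ plus a multiple of $r_{m+1}$, where
$$\tau=(\beta_{m+2}-\beta_{m+1})/(\beta_{m+1}-\beta_m).$$
Differentiate the expansion and multiply by the normal $Hr_0$. The derivatives of the coefficients drop out, as does the term containing $r_{m+1}$. With (16), this gives
$$\chi\|r_0\|_H^2=(1+\tau)X_{m+1}-\tau X_m-X_{m+2}.$$
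The right side is zero exactly when the three points $(\beta_j,X_j)$, $m\le j\le m+2$, are collinear. We check that their limits as $\epsilon\to0$ are not collinear.

In case (10), $X_j\to-1+1/\bar\beta_j$, a strictly convex function of $\bar\beta_j$.

In case (9), $X_j\to\frac12\|v_j\|^2(\bar\beta_j-1)$. Let $o_j=(v_{j+1}-v_j)/(\bar\beta_{j+1}-\bar\beta_j)$. The piecewise linear function through the points $(\bar\beta_j,\|v_j\|^2)$ has slopes $o_j^T(v_j+v_{j+1})$, and the first slope is positive. By (CG), $(o_{j+1}-o_j)^Tv_{j+1}=0$. Consecutive slopes therefore increase by
$$o_{j+1}^T(v_{j+2}-v_{j+1})+o_j^T(v_{j+1}-v_j)>0 .$$
This function is thus convex and strictly increasing, so its product with $\bar\beta-1\ge0$ is strictly convex.

By (15), $H^{1/2}r_0\to(-D^{1/2}d,\|d\|^2)$. Hence $\chi$ has a nonzero limit in both cases. Since $\dot q=\chi H^{1/2}r_0$, the derivative $a_2=\partial q_{m+4}/\partial\theta$ at the origin is nonzero.

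*Conclusion.* We have shown that
$$q_{m+3}=\eta(a_1+o(1)),\qquad q_{m+4}=\theta(a_2+o(1))+O(\eta^2),$$
and the other components of $q$ are $O(|\theta|+\eta^2)$. Now impose (7), and use $\ell_J=D^{1/2}(q_1,\dots,q_{m+3})$ and $h_J=q_{m+4}/\epsilon$. □

From step $J$ onward the gradients zigzag. CG would stop the zigzag by storing the last coordinate direction in a single step. Here that direction is shared among $m+1$ consecutive steps, and only $m$ of them are remembered.

**Lemma 3.** *For $K$ sufficiently large and $J\le k\le cK$,*

$$e_k>0\quad\text{and}\quad\delta_k\le C\epsilon^2e_k . \tag{17}$$

*Proof.* Let $a=(0,\dots,0,\epsilon)$, so that $\|a\|_H=1$, and define
$$\alpha(v)=\frac{\langle a,v\rangle^2}{\|v\|_H^2},\qquad \omega_j=\alpha(s_j)+\alpha(w_j)-\alpha(w_{j+1}),\qquad t_k=\frac{|h_k|}{\|\ell_k\|}.$$
By (12),

$$\|\ell_{k+1}-\ell_k\|=O(\|s_k\|_H),\qquad\epsilon(h_{k+1}-h_k)=\langle a,s_k\rangle+O(\theta\|s_k\|_H). \tag{18}$$

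Both $r_k$ and $r_{k+1}$ are orthogonal to $\mathcal V_k$. Subtracting and using (12), we get

$$\langle v,s_k\rangle=O(\theta)\|v\|_H\|s_k\|_H\qquad(v\in\mathcal V_k). \tag{19}$$

By Lemma 2, there is a constant $T$ with $|\log t_J|\le T-1$. We prove by induction that $\ell_k\neq0$ and $|\log t_k|\le T$ for $J\le k\le cK$. Assume this up to index $k$. None of the implied constants below depends on $c$, which is chosen last.

The gradients $r_0,\dots,r_k$ are nonzero, so the steps $s_0,\dots,s_k$ are nonzero. Let $J\le i\le k$. By (19), the vectors $w_{i-m},s_{i-m},\dots,s_i$ form a basis of $\mathcal W_i$. After normalization, their Gram matrix in $\langle\cdot,\cdot\rangle$ is $I+O(\theta)$. Moreover, $r_i\in\mathcal W_i$ and
$$\|a-\epsilon r_i/h_i\|_H=O(\epsilon/t_i)=O(\epsilon).$$
Computing the squared length of the projection of $a$ onto $\mathcal W_i$, we find that
$$\alpha(w_{i-m})+\sum_{j=i-m}^i\alpha(s_j)=1+O(\epsilon^2).$$
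By (13) and Lemma 2, $e_j\le e_J=O(\epsilon^6)$ for $j\ge J$. For such $j$, therefore, $\alpha(w_j)=\alpha(w^*)+O(\epsilon^3)$. It follows that

$$\sum_{j=i-m}^i\omega_j=1-\alpha(w^*)+O(\epsilon^2)\qquad(J\le i\le k). \tag{20}$$

For $j<J$, (14) gives $\alpha(s_j)\to0$ and $\omega_j\to1/\bar\beta_j-1/\bar\beta_{j+1}>0$. Equation (20) with $i=J$ then gives $\omega_J\to1-1/\bar\beta_2>0$. Subtracting consecutive instances of (20) gives
$$\omega_i=\omega_{i-m-1}+O(\epsilon^2)\qquad(J<i\le k).$$
If $c$ is small enough, $\omega_k$ is therefore at least half the smallest of these limits. Hence $\alpha(s_k)=\omega_k+O(\epsilon^3)$ is bounded away from zero, and (18) implies
$$\|s_k\|_H\le C\epsilon\,(|h_k|+|h_{k+1}|).$$

Since $r_{k+1}^Tr_k=0$, we have $h_kh_{k+1}=-\ell_k^T\ell_{k+1}$. Thus
$$|h_{k+1}|\le\|\ell_{k+1}\|/t_k\le C(\|\ell_k\|+\|s_k\|_H).$$
For small $\epsilon$, the last two inequalities give $\|s_k\|_H\le C\epsilon\|\ell_k\|$. With (13), this proves (17).

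It also shows, by (18), that $\ell_{k+1}$ is nonzero and makes an angle $O(\epsilon)$ with $\ell_k$. Consequently,
$$t_kt_{k+1}=\frac{|\ell_k^T\ell_{k+1}|}{\|\ell_k\|\,\|\ell_{k+1}\|}=1-O(\epsilon^2),\qquad|\log t_{k+1}|\le|\log t_k|+C\epsilon^2 .$$
Over $cK$ steps the total increase is at most 1 when $c$ is small enough. This completes the induction. □

**Theorem 1.** *For each $m\ge1$ there is $c>0$ with the following property. For all sufficiently large $K$, problem* (6) *is nondegenerate, and* SSM($m$) *started at $b/\|b\|$ satisfies*
$$E_k\ge cK^{-5}E_0\qquad\text{for all }k\le cK .$$
*The condition numbers of* (6) *satisfy $\kappa/K\to1$ and $\kappa_2/K\to1/2$.*

*Proof.* The first component of $(A+\nu I)x^*=b$ gives $\nu=(1-\theta\|w^*\|^2)^{-1/2}\to1$. This proves nondegeneracy and the two limits. Direct evaluation gives $f(x_0)\to-1/2$ and $f(x^*)\to-1$, so $E_0\to1/2$.

For $k\ge1$ we have $E_k=\theta e_k/2$. By (13) and Lemma 2, $E_J\asymp\epsilon^{10}=K^{-5}$. By Lemma 3, $E_k\ge(1-C/K)^kE_J$ for $J\le k\le cK$, and this factor is bounded away from zero. For $k<J$, use $E_k\ge E_J$. □

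Thus SSM($m$) obeys no general estimate $E_k\le C\kappa^p\exp(-ck/\kappa^s)E_0$ with fixed $p$ and $s<1$. Theorem 1 concerns the subspaces (3). It does not cover subspaces that also contain earlier gradients or the SQP vector of [6].

## 4. Asymptotic rate

When $m=1$, the restriction $k\le cK$ can be removed, because the iteration has an almost conserved quantity.

**Lemma 4.** *If $m=1$ and $K$ is sufficiently large, then* (17) *holds for every $k\ge3$.*

*Proof.* Here $J=3$. A step of $-r_k/(2K)$ from $w_k$, together with (12) and (13), shows that

$$\delta_k\ge c\epsilon^2\|r_k\|^2,\qquad\|r_k\|^2\ge ce_k\qquad(k\ge3). \tag{21}$$

Since $e_3=O(\epsilon^6)$, summing a geometric series gives

$$\sum_{k\ge3}\sqrt{e_k}=O(\epsilon). \tag{22}$$

Let $z_k=w_k-w^*$ and $N_k=-r_k^Ts_k$. By (12) and the trapezoidal rule,

$$N_k=\delta_k+O(\theta\delta_k^{3/2}),\qquad r_k^Tz_k=e_k+O(\theta e_k^{3/2}). \tag{23}$$

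Let $\Pi$ be the Euclidean orthogonal projector onto the complement of $w^*$. Note that $w^*\to(v_3,0)\neq0$. When $e_k>0$, define
$$u_k=\Pi s_k/\delta_k,\qquad \mathcal I_k=e_k\|u_k\|^2+u_k^Tz_k .$$
Since $u_k^Ts_k=\delta_k\|u_k\|^2$, we also have

$$\mathcal I_k=e_{k+1}\|u_k\|^2+u_k^Tz_{k+1}. \tag{24}$$

By (13), $\|u_k\|=O(\delta_k^{-1/2})$ and $\|z_k\|=O(\sqrt{e_k})$. As $\delta_k\le e_k$, it follows that

$$\mathcal I_k\le Ce_k/\delta_k . \tag{25}$$

It therefore suffices to prove that $\mathcal I_k\ge c\epsilon^{-2}$ for all $k\ge3$.

*The initial value.* In scaled coordinates, $\mathcal V_3$ tends to $\operatorname{span}\{\bar y_2,\bar y_3\}$. By Lemma 2, the line spanned by $r_3$ tends to that spanned by $\bar a=(0,\dots,0,1)$. The vector $\bar y_3-\bar y_2$ is orthogonal to both $\bar y_2$ and $\bar a$. By (19), the line spanned by $s_3$ thus tends, in scaled coordinates, to that spanned by $\bar a-\bar y_2/\bar\beta_2$.

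Multiplying by $H^{-1/2}$, we see that $s_3/\|s_3\|_H$ tends, up to sign, to a nonzero multiple of $(v_2,0)$. Since $v_2$ and $v_3$ are independent, $\|\Pi s_3\|^2\ge c\delta_3$. By Lemma 3,
$$e_3\|u_3\|^2\ge ce_3/\delta_3\ge c\epsilon^{-2}.$$
The term $u_3^Tz_3$ is $O(\sqrt{e_3}\|u_3\|)$, so $\mathcal I_3\ge c\epsilon^{-2}$.

*The change in one step.* Let $k\ge4$, suppose that $e_k\ge e_{k-1}/2>0$, and write $e=e_k$. Since $s_k\in\mathcal W_k$,
$$s_k=-\pi_1r_k+\pi_2s_{k-1}+\pi_3w_{k-1}$$
for some scalars $\pi_i$. Multiplying by $r_k^T$ gives $\pi_1=N_k/\|r_k\|^2$. Multiplying by $r_{k-1}^T$ gives
$$\pi_2N_{k-1}=N_k+(r_k-r_{k-1})^Ts_k .$$
Let $G_j$ be the average of $\nabla^2F$ over the segment from $w_j$ to $w_{j+1}$. Because $(r_{k+1}-r_k)^Ts_{k-1}=0$,
$$(r_k-r_{k-1})^Ts_k=s_k^T(G_{k-1}-G_k)s_{k-1}=O\big(\theta\sqrt{e\,\delta_k\delta_{k-1}}\,\big).$$
By (21), $\delta_{k-1}/\delta_k=O(\epsilon^{-2})$. Using (23), we conclude that
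$$\frac{s_k}{\delta_k}=-(1+O(\sqrt e))\frac{r_k}{\|r_k\|^2}+(1+O(\sqrt e))\frac{s_{k-1}}{\delta_{k-1}}+\frac{\pi_3}{\delta_k}w_{k-1}.$$

By (13) and (21), the left side and the first two terms on the right have norm $O(1/(\epsilon\sqrt e))$. Since $\|w_{k-1}\|\ge c$, the scalar $\pi_3/\delta_k$ obeys the same bound. Now apply $\Pi$. We have $\|\Pi w_{k-1}\|=\|\Pi z_{k-1}\|=O(\sqrt e)$ and $r_k^Tw^*=-r_k^Tz_k=O(e)$. Hence

$$\|u_k-\hat u\|=O(1/\epsilon),\qquad\hat u:=u_{k-1}-r_k/\|r_k\|^2 . \tag{26}$$

The relations $r_k^Ts_{k-1}=0$ and $r_k^Tw^*=O(e)$ also give $r_k^Tu_{k-1}=O(\sqrt e/\epsilon)$. By (21), (23), and (24),
$$e\|\hat u\|^2+\hat u^Tz_k-\mathcal I_{k-1}=\frac{e-r_k^Tz_k-2e\,r_k^Tu_{k-1}}{\|r_k\|^2}=O(\sqrt e/\epsilon).$$
Since $\|\hat u\|=O(1/(\epsilon\sqrt e))$, (26) shows that replacing $\hat u$ by $u_k$ changes the left side by $O(\sqrt e/\epsilon^2)$. Therefore

$$|\mathcal I_k-\mathcal I_{k-1}|\le C\epsilon^{-2}\sqrt{e_k}. \tag{27}$$

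*Induction.* Lemma 3 gives $e_4\ge e_3/2>0$. If $e_j\ge e_{j-1}/2$ for $4\le j\le k$, then (22) and (27) give
$$\mathcal I_k\ge\mathcal I_3-O(1/\epsilon)\ge\mathcal I_3/2 .$$
By (25), $\delta_k\le C\epsilon^2e_k$, with $C$ independent of $k$. In particular $e_{k+1}\ge e_k/2$, and the induction continues. □

**Theorem 2.** *There is an absolute constant $C$ such that, for all sufficiently large $K$,* SSM(1) *applied to the six dimensional problem* (6) *from $b/\|b\|$ satisfies*
$$0<\Big(1-\frac C\kappa\Big)E_k\le E_{k+1}\le\Big(1-\frac1{5\kappa}\Big)E_k\qquad\text{for every }k\ge3 .$$

*Proof.* Combine Lemma 4 with $E_k=\theta e_k/2$, the limit $\kappa/K\to1$, and (5). □

We next consider the eigenvalue problem $Hx=\lambda Bx$, with $H$ and $B$ positive definite. Let $\hat\lambda_1\le\hat\lambda_2$ be its two smallest eigenvalues, and let $\rho(x)=x^THx/x^TBx$. Given a positive definite preconditioner $M$, let $x_{k+1}$ minimize $\rho$ over

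$$\operatorname{span}\{M(Hx_k-\rho(x_k)Bx_k),\;x_k,\dots,x_{k-m}\}. \tag{28}$$

For $m=1$ this is LOBPCG with block size one. Let $\kappa(MH)$ be the ratio of the extreme eigenvalues of $MH$. The CG convergence factor for $\rho(x_k)-\hat\lambda_1$, with which LOBPCG is compared in [10], is
$$\Big(\frac{1-\sqrt\zeta}{1+\sqrt\zeta}\Big)^2,\qquad\zeta=\frac{1-\hat\lambda_1/\hat\lambda_2}{\kappa(MH)} .$$

**Theorem 3.** *Fix $m\ge1$. Take $H$ and $g$ from Section* 3, *and let $B=gg^T+K^{-2}I$, $M=I$, and $x_0=g$. Then $K\zeta\to2$ as $K\to\infty$. For $K$ sufficiently large, $\rho(x_0)<\hat\lambda_2$, and iteration* (28) *satisfies*
$$\rho(x_k)-\hat\lambda_1\ge cK^{-3}\big(\rho(x_0)-\hat\lambda_1\big)\qquad(k\le cK),$$
*where $c>0$ depends only on $m$. If $m=1$, then for an absolute constant $C$ and every $k\ge3$,*
$$\rho(x_{k+1})-\hat\lambda_1\ge(1-C\zeta)\big(\rho(x_k)-\hat\lambda_1\big)>0 .$$

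*Proof.* With the choice (10), $F(w)=\frac12w^THw-(w^TBw)^{1/2}$, a functional of the type introduced by Auchmuty [1]. Its minimum on the line through $x$ is $-1/(2\rho(x))$. At a minimizing point $w$ on that line, $\nabla F(w)=Hw-\rho(w)Bw$. Hence (11) and (28) generate the same lines, and
$$e_k=1/\hat\lambda_1-1/\rho(x_k).$$

By (14), $\rho(x_0)\to1$ and $\hat\lambda_1\to1/\bar\beta_J<1$. Thus $e_k\asymp\rho(x_k)-\hat\lambda_1$ and $e_0\asymp1$. On the hyperplane $g^Tx=0$ we have $\rho(x)\ge2K^2$, so $\hat\lambda_2\ge2K^2$. Finally, $\kappa(MH)=K/2$. The assertions now follow from $e_J\asymp K^{-3}$ and Lemmas 3 and 4. □

The substitution $x\mapsto B^{1/2}x$ turns this example into a standard eigenvalue problem for $B^{-1/2}HB^{-1/2}$, with preconditioner $B$ and the same $\zeta$. Theorem 3 does not address the unpreconditioned standard problem, or starting guesses arbitrarily close to the eigenvector for a fixed matrix.

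## 5. Accelerated convergence

We return to a general problem (1) and the notation of Section 2, and replace the previous iterate by a different vector $z_k$.

Compute $x_1$ from any subspace containing (i)–(iii), and set
$$y=x_1,\qquad u=0,\qquad W=0,\qquad\sigma=\|p_1\|/4 .$$
If $p_k=0$ for some $k\ge1$, then $x_k$ solves (1) by Lemma 1(b), and we stop. Otherwise, step $k\ge1$ is as follows.

1. Let $d_k$ be the decrease in $f$ obtained by solving (2) on $\operatorname{span}\{\phi_1,x_k,p_k\}$. Let $a$ be the positive root of $a^2\|p_k\|^2=2d_k(W+a)$.
2. Replace $W$ by $W+a$ and $u$ by $u+ap_k$. Put $z_k=y-u$.
3. Compute $x_{k+1}$ from any subspace $\mathcal S_k$ containing (i)–(iii) and $z_k$.
4. If $\|u\|\le\sigma W$, begin a new *cycle*: set $y=x_{k+1}$, $u=0$, and $W=0$, and halve $\sigma$.

With the smallest choice of $\mathcal S_k$, the dimension is at most four, as for SSM(1). The only new product with $A$ in step $k$ is then $Ap_k$, since the others can be updated by linear combinations.

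Number the cycles $i=0,1,\dots$. Let $\sigma_i$ and $D_i$ be the values of $\sigma$ and $\|P(y-x^*)\|$ during cycle $i$.

**Lemma 5.** *Cycle $i$ has at most $1+\sqrt{10\Lambda D_i/\sigma_i}$ steps, and the error at its end is at most $\sigma_iD_i$.*

*Proof.* We claim that throughout a cycle, the error $E$ at the latest iterate satisfies

$$WE+\tfrac12\|u\|^2\le u^T(y-x^*). \tag{29}$$

Both sides vanish at the start of the cycle. Suppose (29) holds before step $k$. At that point $y-u$ is either $x_k$ or $z_{k-1}$, so it is orthogonal to $p_k$. By Lemma 1(b),
$$aE_k\le ap_k^T(y-u-x^*).$$
Since $E_{k+1}\le E_k-d_k$, the choice of $a$ gives
$$(W+a)E_{k+1}+\tfrac12a^2\|p_k\|^2\le(W+a)E_k .$$
Adding these two inequalities to (29) yields (29) for the updated quantities.

Since $u\perp\phi_1$, the right side of (29) is at most $\|u\|D_i$. Hence $\|u\|\le2D_i$ and $E\le D_i\|u\|/W$. The second inequality gives the error bound.

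By Lemma 1(c), applied to the subspace defining $d_k$, we have $a^2\ge4(W+a)/(5\Lambda)$. Thus each step increases $\sqrt W$ by at least
$$\frac{a}{2\sqrt{W+a}}\ge\frac1{\sqrt{5\Lambda}} .$$
After $N$ steps, $W\ge N^2/(5\Lambda)$. The cycle has ended by the time $\sigma_iW\ge2D_i$. □

**Theorem 4.** *Suppose that every $\mathcal S_k$ contains* (i)–(iii), *and that $z_k\in\mathcal S_k$ for $k\ge1$. Then, from any starting guess on the sphere,*
$$E_k\le2600\,\Lambda/k^2\qquad(k\ge1).$$
*If $\lambda_2+\nu>0$, then for each integer $l\ge1$,*
$$E_k\le4^{-l}E_0\qquad\text{whenever }k\ge(34+10l)\sqrt{\kappa_2}.$$

*Proof.* We have $D_i\le2$. Also $\|p_1\|\le\|(A+\nu I)(x_1-x^*)\|\le2\Lambda$, so $\sigma_i\le\Lambda/2$. By Lemma 5, cycle $i$ has at most $5.2\sqrt{\Lambda/\sigma_i}$ steps. If step $k$ belongs to cycle $i$, summing a geometric series gives $k\le18\sqrt{\Lambda/\sigma_i}$.

The error at the start of cycle $i$ is at most $8\sigma_i$, by Lemma 1(b) when $i=0$ and by Lemma 5 when $i\ge1$. The first estimate follows.

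Now suppose that $\gamma>0$, and put $R_i=\gamma D_i/\sigma_i$. Lemma 1(b) and (d) give $R_0\le8$. Lemmas 1(d) and 5 give $\gamma D_{i+1}^2\le2\sigma_iD_i$, that is, $R_{i+1}^2\le8R_i$. Hence $R_i\le8$ for every $i$. Cycle $i$ therefore has at most
$$1+\sqrt{10\kappa_2R_i}\le10\sqrt{\kappa_2}$$
steps, and it ends with an error of at most $8\sigma_i^2/\gamma$.

Let $\bar\sigma=\sqrt{2\gamma E_1}/8$, and let $j$ be the first index with $\sigma_j\le\bar\sigma$. By Lemma 1(c), $\sigma_0/\bar\sigma\le\sqrt{5\kappa_2}$. If $j\geq1$, it follows that $j\le2^{j-1}\le\sqrt{5\kappa_2}$. By Lemma 1(d),
$$R_i\le8\bar\sigma/\sigma_i\le8\cdot2^{i+1-j}\qquad(i<j).$$
The cycles before cycle $j$ thus contain at most
$$\sqrt{5\kappa_2}+\frac{\sqrt{80\kappa_2}}{1-2^{-1/2}}\le33\sqrt{\kappa_2}$$
steps. After $l$ more cycles, the error is at most $8\cdot4^{1-l}\bar\sigma^2/\gamma=4^{-l}E_1$. Counting the initial step from $x_0$ to $x_1$ completes the proof. □

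On problem (6), this four dimensional method reaches a relative error of order $K^{-5}$ in $O(\sqrt K\log K)$ steps. By Theorem 1, SSM($m$) needs order $K$ steps.
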